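\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Worst-Case Gibbs Decoding Is Slow for Every Binary Linear Code Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gibbs decoder runs a Markov chain whose stationary distribution is the posterior on codewords. Its worst-case mixing time is known to be superpolynomial for Reed--Muller codes. We show that, close to the capacity of a fixed binary symmetric channel, no other linear code avoids slow mixing. Suppose that a binary linear code of length $n$ has rate within a sufficiently small $\varepsilon$ of capacity and optimal block error probability $P_e\le\varepsilon$. Then, for every generator matrix, some received word makes the mixing time at least $(n/P_e)^{c\varepsilon^{-1/12}}$, where $c>0$ depends only on the channel. The bound extends to every reversible posterior sampler, up to a factor that is at most $2$ for Metropolis chains with a fixed increment distribution and at most $2^\ell$ for updates of $\ell$ message bits. Hence the worst-case mixing time is superpolynomial along every sequence of linear codes whose rates tend to capacity and whose error probabilities vanish. Direct sums of short codes attain the exponent $O(\varepsilon^{-2})$, so a polynomial dependence of the exponent on $1/\varepsilon$ is the right form. The worst case is taken over both the received word and the initial state.
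\end{abstract}

\section{Introduction}

Concatenated codes approach the capacity of the binary symmetric channel (BSC) with a decoding time that is a polynomial of fixed degree in the blocklength \cite{Forney}. Polar codes do so in time that is also polynomial in the inverse gap to capacity \cite{GX}. For any other decoding method, one can ask whether some code makes it equally efficient. A negative answer requires a lower bound that holds for all codes at once. Bounds of this kind are known for the density of parity-check matrices \cite{SU} and for the number of message-passing iterations \cite{SG}, and there are related bounds on the test sets of gradient-like decoders \cite{AB}. This paper proves such a bound for Markov chain Monte Carlo (MCMC) decoding of linear codes.

\subsection{Decoding by Posterior Sampling}

A sample from the posterior has at most twice the error probability of the maximum a posteriori (MAP) decoder \cite{Kudekar,LCV}. A rapidly mixing chain with the posterior as its stationary distribution would therefore be a nearly optimal decoder. This approach goes back to Neal \cite{Neal}. Huang and Kim \cite{HK} developed versions that resample one or several message bits at a time. Jain, Rameshwar, and Kashyap \cite{JRK} used a chain on Reed--Muller (RM) codes that adds minimum-weight codewords.

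The closest earlier work is that of Xia, Kwan, and Wang \cite{XKW}. For constant-rate RM codes in the monomial basis, they constructed a conditionally typical received word on which the single-bit Gibbs decoder has mixing time at least $\exp(n^{1/2-o(1)})$. They asked whether other MCMC decoders can run in polynomial time. Related results also concern particular families. Metastable states of low-density parity-check codes are studied in \cite{FLMR,HGL}, and a mixing guarantee for a worm decoder of matchable codes is given in \cite{TBP}. These results leave open whether a well-designed code and chain could mix rapidly at rates tending to capacity.

\subsection{Main Contribution}

We rule this out in the worst-case model of \cite{XKW}. The result covers all binary linear codes and all reversible chains of polynomial fan-out, a class defined in Section~\ref{sec:gibbs} that contains single-bit Gibbs, block Gibbs with logarithmic blocks, and Metropolis decoders. At gap $\varepsilon$ and error probability at most $\varepsilon$, the degree of any polynomial bound on the mixing time must grow as a power of $1/\varepsilon$.

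The proof uses only linearity, the rate, and the error probability. We show that rapid mixing would allow a typical long competitor of the transmitted codeword to be partly cut into short codewords. We then show that a reliable code near capacity cannot contain these pieces.

\section{Preliminaries}

\subsection{Linear Codes and the Posterior}

Fix the crossover probability $p\in(0,\frac12)$, and put $\theta=p/(1-p)$ and $\beta=\log(1/\theta)$. Logarithms and entropies are natural, $h$ is the binary entropy function, and $\Capa=1-h(p)/\log 2$. Let $\cC\subseteq\F_2^n$ be a linear code of dimension $k$ with MAP block error probability $P_e$. We call $\cC$ \emph{$\varepsilon$-good} if
$$
k/n\ge\Capa-\varepsilon\qquad\text{and}\qquad P_e\le\varepsilon .
$$
The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We always take $\varepsilon$ sufficiently small, and $o(1)$ refers to $\varepsilon\to0$, uniformly over $\varepsilon$-good codes. Every such code satisfies
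\begin{equation}\label{eq:converse}
n\ge c\varepsilon^{-2},\qquad \log(1/P_e)\le C(\varepsilon^2n+\log n).
\end{equation}
Indeed, $P_e\ge p^n/2$ forces $n$ to be large, and the normal approximation \cite[Theorem~52]{PPV} at error probability $1/4$ then gives $k\le n\Capa-c\sqrt n$. The second inequality is the sphere-packing bound \cite[Section~5.8]{Gallager}.

We identify words with their supports. Define
$$
\Delta_y(a)=|y+a|-|y|=|a|-2|a\cap y|,\qquad
Z_L(y)=\sum_{a\in\cC,\ |a|\le L}\theta^{\Delta_y(a)},\qquad Z=Z_n .
$$
The posterior given $y$ is $\mu_y(a)=\theta^{\Delta_y(a)}/Z(y)$. If $y\subseteq x$, then $\Delta_y(a)=\Delta_x(a)+2|a\cap(x\setminus y)|$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
0\le\log Z_L(x)-\log Z_L(y)\le2\beta\,\big\langle|a\cap(x\setminus y)|\big\rangle ,
\end{equation}
where the bracket averages over codewords $|a|\le L$ with weights $\theta^{\Delta_x(a)}/Z_L(x)$.

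For a random codeword $a$, a random word $v$, and optional side information $\Gamma$, put
$$
\Psi(a\mid v,\Gamma)=H(a\mid v,\Gamma)-\beta\,\E\Delta_v(a).
$$
The Gibbs variational principle gives
\begin{equation}\label{eq:var}
\Psi(a\mid v,\Gamma)\le\E\log Z_L(v)\qquad\text{whenever }|a|\le L .
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\cC$ be $\varepsilon$-good. If $v\sim\Ber(p)^n$, then $\Pr[Z(v)>2]\le4P_e$. If $x\sim\Ber(p')^n$ with $p'\ge p$, then for every $L$,
$$
\E\log Z_L(x)\le C\big(1+(\varepsilon+p'-p)L\big).
$$
\end{lemma}
\begin{IEEEproof}
Posterior sampling errs with probability $\E[1-1/Z(v)]\le2P_e$ \cite{Kudekar,LCV}, and Markov's inequality gives the first claim. In particular, some word has $Z\le2$, so $Z(\emptyset)\le2$. Thus $Z_L(y)\le2e^{2\beta L}$ for every $y$, and $\E\log Z_L(v)\le\log2+8\beta\varepsilon L$. Finally, obtain $v$ from $x$ by deleting each element with probability $1-p/p'$, and apply \eqref{eq:jensen}.
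\end{IEEEproof}

We use three standard facts from \cite[Chapters~4 and~6]{BLM}.
\begin{itemize}
\item[(F1)] For laws $\mathbb P,\mathbb Q$, we have $\E_{\mathbb P}F\le\KL(\mathbb P\|\mathbb Q)+\log\E_{\mathbb Q}e^F$. Consequently, if $F\ge0$ and $\mathbb Q(F>r)\le2e^{-r^2/\kappa}$ for all $r>0$, then $\E_{\mathbb P}F\le C\sqrt{\kappa(1+\KL(\mathbb P\|\mathbb Q))}$.
\item[(F2)] If $\mathbb Q$ is a product law on $\{0,1\}^n$, then
$$
\sum_z\KL(\mathbb P_{x_z}\|\mathbb Q_z)\le\KL(\mathbb P\|\mathbb Q)\le\sum_z\E_{\mathbb P}\KL(\mathbb P_{x_z\mid x_{-z}}\|\mathbb Q_z).
$$
\item[(F3)] (Convex concentration.) If $G$ is convex and $L$-Lipschitz in the Euclidean norm on $[0,1]^n$, then $\Pr[G>\E G+r]\le e^{-r^2/(2L^2)}$ under every product law.
\end{itemize}

\subsection{Markov Chains and Mixing Time}

Let $P$ be an ergodic chain with stationary law $\mu$. Its mixing time $\Tmix(P)$ is the least number of steps after which it is within total variation distance $1/4$ of $\mu$ from every initial state.

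\begin{theorem}[{\cite[Theorem~7.4]{LP}}]\label{thm:bottle}
If $0<\mu(\cB)\le\frac12$, then
$$
\frac1{\mu(\cB)}\sum_{a\in\cB,\ a'\notin\cB}\mu(a)P(a,a')\ \ge\ \frac1{4\Tmix(P)} .
$$
\end{theorem}

\subsection{Gibbs Decoding and Other Reversible Decoders}\label{sec:gibbs}

A \emph{reversible decoder} assigns to each $y\in\F_2^n$ an ergodic chain $P_y$ on $\cC$ that is reversible with respect to $\mu_y$. Its \emph{fan-out} is
$$
K=\sum_{g\in\cC}\ \max_{y,a}P_y(a,a+g)\ \ge1 .
$$
A lower bound needs some parameter of this kind, since the chain that draws directly from $\mu_y$ mixes in one step.

The \emph{Gibbs decoder} for a generator matrix picks a uniform row $g$ and moves from $a$ to $a+g$ with probability $\mu_y(a+g)/(\mu_y(a)+\mu_y(a+g))$. It has $K\le2$. So does every Metropolis chain that draws its increment $g$ from a fixed distribution on $\cC$, however large the support. This includes the minimum-weight moves of \cite{JRK}. Resampling $\ell$ message bits, with the block drawn from a fixed distribution, gives $K\le2^\ell$.

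\section{Main Results}

Following \cite{XKW}, we consider received words that are conditionally $\frac12$-typical for a codeword, here the zero codeword. For a reversible decoder, let
$$
T=\max\big\{\Tmix(P_y):\ \tfrac12pn\le|y|\le\tfrac32pn\big\}.
$$

\begin{theorem}\label{thm:main}
For every $p\in(0,\frac12)$ there are $c,\varepsilon_0>0$ such that the following holds. If $0<\varepsilon\le\varepsilon_0$ and $\cC$ is an $\varepsilon$-good binary linear code of length $n$, then every reversible decoder for $\cC$ satisfies
$$
K\,T\ \ge\ (n/P_e)^{\,c\,\varepsilon^{-1/12}} .
$$
\end{theorem}

\begin{corollary}
Consider binary linear codes whose rates tend to the capacity of $\mathrm{BSC}(p)$ and whose MAP block error probabilities tend to zero. Any reversible decoders for them with $K\le n^{O(1)}$ have $T=n^{\omega(1)}$.
\end{corollary}

Theorem~\ref{thm:main} also gives $KT\ge\exp(c\varepsilon^{-1/12})$ at every blocklength, so $KT$ cannot be polynomial in the inverse gap. At a fixed rate below capacity, polynomial mixing is possible by the standard direct-sum construction.

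\begin{theorem}\label{thm:upper}
Let $\varepsilon$ be sufficiently small, $\zeta\in(0,\frac12)$, and $n\ge C\varepsilon^{-3}\log(n/\zeta)$. There is a linear code of length $n$ with rate at least $\Capa-\varepsilon$ and $P_e\le\zeta$, together with a generator matrix, whose Gibbs decoder has mixing time at most $(n/\zeta)^{C\varepsilon^{-2}}$ on every received word.
\end{theorem}

\begin{remark}
Take $\zeta=1/n$ and $n$ large. The best possible degree of the Gibbs mixing time at gap $\varepsilon$ then lies between $c\varepsilon^{-1/12}$ and $C\varepsilon^{-2}$. We do not determine the correct power. For constant-rate RM codes in the monomial basis, the bound of \cite{XKW} is much larger than $n^{c\varepsilon^{-1/12}}$ at fixed $\varepsilon$. The point of Theorem~\ref{thm:main} is that it holds for every linear code and every choice of moves.
\end{remark}

\begin{remark}
As in \cite{XKW}, the bad received words may have small total probability, and mixing is measured from the worst initial state. The theorem does not exclude fast mixing on most channel outputs. Nor does it exclude decoders that succeed without mixing, for example through a good initialization or annealing.
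\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

The proof has two parts. In the first, Lemma~\ref{lem:pair} gives a noise word $x$ a distant competing codeword $d$, in such a way that $x$ resembles the output of a memoryless channel with input $d$. On the received word $x\cap d$, the posterior prefers $d$ to $0$, so a fast chain must be able to leave the neighborhood of $0$. Lemma~\ref{lem:split} uses this repeatedly to cover a constant fraction of $d$ by short, nearly disjoint codewords.

In the second part, Lemma~\ref{lem:copy} shows that these pieces have nearly the largest entropy that \eqref{eq:var} allows, given a noisy copy of $x$. Lemma~\ref{lem:steer} then shows that a slight increase of the noise on a small set pushes them past that limit. The increase is so slight that this contradicts the reliability of the code.

Fix an $\varepsilon$-good code, and set
$$
\sigma=\sqrt{\varepsilon/f},\qquad \Lambda=\log\max\{n,1/P_e\},\qquad
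W=\lfloor\lambda\Lambda\sigma^{-7/6}\rfloor,\qquad b=\sigma W,\qquad J=\lfloor fn/W\rfloor .
$$
We will choose constants $f\le1$, $A_1$, $A_2$, and $\lambda\le1$, in this order and depending only on $p$. Implied constants may depend on $f$ and $A_1$ once these are fixed, but never on $A_2$ or $\lambda$. The threshold $\varepsilon_0$ is chosen last. From the definitions and \eqref{eq:converse},
$$
b\to\infty,\qquad \log W\le b,\qquad W=o(n),\qquad \sqrt n=o(\sigma n),\qquad Jb\le f\sigma n .
$$
By Lemma~\ref{lem:stable}, any $x\sim\Ber(p')^n$ with $p\le p'\le p+2\sigma$ satisfies
\begin{equation}\label{eq:Z}
\E\log Z_{2W}(x)\le Cb,\qquad \E\log Z_{JW}(x)\le Cf\sigma n,\qquad \E\log Z(x)\le C\sigma n .
\end{equation}
We assume, for a contradiction, that
\begin{equation}\label{eq:fast}
KT\le e^b/8 .
\end{equation}

\begin{lemma}\label{lem:pair}
There are random bits $(X,D)$ whose parameters $\tilde p=\Pr[X=1]$, $\omega=\Pr[D=1]$, and $\pi_j=\Pr[X=1\mid D=j]$ satisfy
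$$
p\le\tilde p\le p+2\sigma,\qquad \omega=2p(1-p)+O(\sigma),\qquad \pi_1=\tfrac12+O(\sigma),\qquad \frac{\pi_0}{1-\pi_0}=\theta^2+O(\sigma),
$$
and there is a random pair $(x,d)$, with $x\sim\Ber(\tilde p)^n$ and $d\in\cC$, such that:
\begin{enumerate}
\item $\E\KL\big(\mathbb P_{x\mid d}\,\big\|\bigotimes_z\Ber(\pi_{d_z})\big)\le Cf\sigma n$;
\item the empirical distribution of the pairs $(x_z,d_z)$ is within expected total variation distance $C\sqrt\sigma$ of the law of $(X,D)$;
\item $\E\Delta_x(d)\le0$, and $\Delta_x(d)\le-\sigma\omega n/2$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:split}
Assume \eqref{eq:fast}. For a suitable $f$, there are random codewords $a_1,\dots,a_J$ of weight at most $W$, defined jointly with $(x,d)$, with the following properties. Write $U=\bigcup_ia_i$ and $N_z=|\{i:z\in a_i\}|$. Then:
\begin{enumerate}
\item $\sum_i\E|a_i|\ge cn$;
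\item $\E|U\setminus d|\le C\sigma n$;
\item $\E\sum_z(N_z-1)_+\le C\sqrt\sigma\,n$;
\item $H(a_1,\dots,a_J\mid x)\ge\beta\sum_i\E\Delta_x(a_i)-\sigma n$.
\end{enumerate}
\end{lemma}

Put $s=\sqrt\sigma$, and define $p'=p+O(s)$ by $(1-s)\tilde p+sp'=p$. Obtain $w$ from $x$ by replacing each coordinate, with probability $s$ and independently of everything else, by a fresh $\Ber(p')$ bit. Then $w\sim\Ber(p)^n$. Put $q_0=p$ and $q_1=1-p$.

\begin{lemma}\label{lem:copy}
The codewords of Lemma~\ref{lem:split} satisfy:
\begin{enumerate}
\item $\sum_i\Psi(a_i\mid w)\ge-C\sigma n$;
\item if $\sigma\le\tau\le s$ and $\Theta$ is finite-valued with $I(\Theta;x,d\mid w)\le\tau n$, then
$$
\E\sum_{i,z}\big(\Pr[z\in a_i\mid w,\Theta]-q_{w_z}\big)_+\le C\sqrt{\tau/s}\;n .
$$
\end{enumerate}
\end{lemma}

For $t\in(0,1)$, $\gamma\in[0,p]$, a set $R$ of coordinates, and a large integer $S$, the \emph{$(t,\gamma,R)$-walk} is the following chain of $S$ steps on $\F_2^n$. Each step flips at most one coordinate. It flips $z$ with probability $t\rho_z/S$, where
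$$
\rho_z=1-p\ \text{ if the current bit is }1,\qquad \rho_z=p+\gamma\one\{z\in R\}\ \text{ if it is }0 .
$$
When $\gamma=0$, the walk preserves $\Ber(p)^n$.

\begin{lemma}\label{lem:steer}
Let $w\sim\Ber(p)^n$, let $\Gamma$ be finite-valued, and let $a$ be a random codeword with $|a|\le W$. Let $R$ be a function of $(w,\Gamma)$ that is disjoint from $w$. For all large $S$, one can generate a trajectory $\Theta$ from $(w,\Gamma,a)$ and fresh randomness so that:
\begin{enumerate}
\item given $(w,\Gamma)$, $\Theta$ is a $(t,\gamma,R)$-walk started at $w$;
\item $I(a;\Theta\mid w,\Gamma)\le CtW$;
\item if $w^*$ is its endpoint and $m_z=\Pr[z\in a\mid w,\Gamma,\Theta]$, then
\begin{multline*}
\Psi(a\mid w,\Gamma)+ct\,\E\Big[\gamma|a\cap R|+\sum_{z\notin w}m_z\one\{m_z\le p/2\}\Big]\\
\le\E\log Z_W(w^*)+Ct\,\E\sum_z(m_z-q_{w_z})_++C(b+t^2W).
\end{multline*}
\end{enumerate}
\end{lemma}

The first proof differentiates an entropy with respect to the noise level, as in the area theorem \cite{MMRU}, and applies the result to two conditionally independent posterior samples.

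\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:pair}]
For $\delta\in[p,p+\sigma]$, let $v\sim\Ber(\delta)^n$. Let $Y(v)$ be the probability of the coset $v+\cC$ under this law, and let $\mathsf H(\delta)=-\E\log Y(v)$ be the entropy of the coset. Lemma~\ref{lem:stable} and the rate assumption give
$$
\mathsf H(p)=nh(p)-\E_{\Ber(p)^n}\log Z\ge nh(p)-C\varepsilon n,\qquad
\mathsf H(p+\sigma)\le(n-k)\log2\le nh(p)+\varepsilon n .
$$
We may therefore fix $\delta$ with $\mathsf H'(\delta)\le C\varepsilon n/\sigma=Cf\sigma n$.

Let $L_z=\log\big(Y(v+\{z\})/Y(v)\big)$. Then $|L_z|\le\beta$ and $\E e^{L_z}=1$. Differentiating the product law gives
\begin{equation}\label{eq:area}
(1-2\delta)\mathsf H'(\delta)=-\sum_z\E L_z=\sum_z\E[e^{L_z}-1-L_z]\ge\frac\theta2\sum_z\E L_z^2 .
\end{equation}

Let $v'$ be a conditionally independent copy of $v$ given its coset, and put $d=v+v'\in\cC$. Given $d$, the law of $v$ is proportional to $\Pi_d(v)/Y(v)$. Here $\Pi_d$ is the product law with parameter $\frac12$ on $d$ and parameter $\delta^2/(\delta^2+(1-\delta)^2)$ elsewhere. Given $d$ and $v_{-z}$, the log-odds of $v_z$ thus differ from those under $\Pi_d$ by $\pm L_z$. The corresponding divergence is at most $L_z^2/8$. By (F2) and \eqref{eq:area},
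$$
\E\KL(\mathbb P_{v\mid d}\|\Pi_d)\le Cf\sigma n .
$$

Put $x=v\cup\xi$, where $\xi\sim\Ber(\sigma)^n$ is independent of $(v,v')$. Define $(X,D)$ in the same way from two independent $\Ber(\delta)$ bits and one $\Ber(\sigma)$ bit. Its parameters are as stated, and 1) follows by data processing.

By 1), (F1), and Hoeffding's inequality, both $|x\cap d|-\pi_1|d|$ and $|x\setminus d|-\pi_0(n-|d|)$ are $O(\sqrt\sigma n)$ in $L^1$. Also $|x|-\tilde pn$ is $O(\sqrt n)$ in $L^1$, and $\tilde p=\pi_0+(\pi_1-\pi_0)\omega$ with $\pi_1-\pi_0\ge c$. Hence $\E\big||d|-\omega n\big|\le C\sqrt\sigma n$, and 2) follows.

Finally, $\Delta_x(d)=|v'|-|v|-2|\xi\cap(d\setminus v)|$. The difference $|v'|-|v|$ has mean zero and is $O(\sqrt n)$ in $L^1$. With probability $1-o(1)$, we have $2|d\setminus v|=|d|+|v'|-|v|=(\omega+o(1))n$. Since $\xi$ is independent and $\sqrt n=o(\sigma n)$, statement 3) follows.
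\end{IEEEproof}

The next proof is the only one that involves the decoder. As in \cite{XKW}, we place a bottleneck at the zero codeword while a distant codeword has larger posterior probability.

\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:split}]
Let $u=(1-2p)W/16$, and define
$$
\cB=\{a\in\cC:|a|\le u\},\qquad \cS=\{a\in\cC:u<|a|\le W\},\qquad Z_\cS(y)=\sum_{a\in\cS}\theta^{\Delta_y(a)} .
$$
Call $y$ \emph{open} if $Z_\cS(y)\ge e^{-b}$. Start from $y_0=x\cap d$. If $y_{i-1}$ is open, draw $a_i\in\cS$ with probability proportional to $\theta^{\Delta_{y_{i-1}}(a_i)}$. Otherwise put $a_i=0$. In either case, put $y_i=y_{i-1}\setminus a_i$. Let
$$
\bar a=a_1+\dots+a_J,\qquad V=\sum_i|a_i\cap(x\setminus y_{i-1})| .
$$

\emph{Step 1: statements 2) and 4).} At an open step, the entropy of the draw minus $\beta$ times the mean of $\Delta_{y_{i-1}}(a_i)$ equals $\log Z_\cS(y_{i-1})\ge-b$. At any other step it equals zero. Since $\Delta_x\le\Delta_{y_{i-1}}$,
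\begin{equation}\label{eq:piece}
H(a_i\mid x,d,a_1,\dots,a_{i-1})\ge\beta\,\E\Delta_x(a_i)-b .
\end{equation}
Summing over $i$ proves 4).

At an open step, the conditional mean of $\exp(2\beta|a_i\cap(x\setminus y_{i-1})|)$ is $Z_\cS(x)/Z_\cS(y_{i-1})\le e^bZ_W(x)$. Jensen's inequality and \eqref{eq:Z} give $\E V\le CJb\le Cf\sigma n$.

The set $U$ is generated from $x\cap d$ alone. Under the product law in Lemma~\ref{lem:pair}.1, the bits of $x$ outside $d$ are therefore independent of $U$ given $d$. Apply (F1) to
$$
F=\alpha|U\setminus d|-|x\cap(U\setminus d)|,\qquad \alpha=-\log(1-\pi_0+\pi_0/e)\ge c,
$$
for which $e^F$ has mean $1$ under that law. Since $|x\cap(U\setminus d)|\le V$, we obtain $\E|U\setminus d|\le Cf\sigma n$. This proves 2).

\emph{Step 2: a better codeword survives.} We have $y_J=(x\cap d)\setminus U$, and we claim that
\begin{equation}\label{eq:survive}
\Delta_{y_J}(d+\bar a)\le\Delta_x(d)-\Delta_x(\bar a)+2V+2|U\setminus d| .
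\end{equation}
Compare $\Delta_{y_J}(d+\bar a)$ with $\Delta_x(d)-\Delta_x(\bar a)$ one coordinate at a time. The contributions agree except on $U\setminus d$ and at those $z\in U\cap d\cap x$ with $\bar a_z=0$. Each exception contributes at most $2$. A coordinate of the second kind is covered at least twice, so it is counted in $V$. This proves \eqref{eq:survive}.

The last three terms of \eqref{eq:survive} sum to at most $\beta^{-1}\log Z_{JW}(x)+2V+2|U\setminus d|$. This variable is nonnegative and has mean at most $Cf\sigma n$, with $C$ independent of $f$. Fix $f<p(1-2p)/4$ so small that it exceeds $\sigma\omega n/4$ with probability at most $1/4$.

Let $\nu(g)=K^{-1}\max_{y,a}P_y(a,a+g)$, which is a probability distribution on $\cC$. With probability at least $1/2$, all of the following hold:
\begin{gather}
\Delta_{y_J}(d+\bar a)\le-\sigma\omega n/4,\qquad \log Z_W(x)<\beta\sigma\omega n/4,\qquad \tfrac12pn\le|y_J|\le\tfrac32pn,\label{eq:ev1}\\
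\sum_{|g|\ge W/2}\nu(g)\min\{1,\theta^{\Delta_x(g)-2u}\}\le e^{-b}.\label{eq:ev2}
\end{gather}
The first condition has probability at least $3/4-o(1)$ by Lemma~\ref{lem:pair}.3. Each of the others has probability $1-o(1)$. For the second, use \eqref{eq:Z} and $b=o(\sigma n)$. For the third, use $|x\cap d|-fn\le|y_J|\le|x|$ and Lemma~\ref{lem:pair}.2. For \eqref{eq:ev2}, Hoeffding's inequality gives $\Delta_x(g)\ge(1-2p)|g|/2\ge4u$ except with probability $e^{-cW}$. The sum thus has mean at most $2e^{-cW}$, and Markov's inequality applies.

\emph{Step 3: statement 1).} Assume \eqref{eq:ev1} and \eqref{eq:ev2}, and write $y=y_J$. Since $\theta^{\Delta_y(d+\bar a)}>Z_W(x)\ge Z_u(y)$, we have $\mu_y(\cB)\le\frac12$.

By stationarity, the flow from $\cB$ to $\cS$ is at most $\mu_y(\cS)\le Z_\cS(y)\mu_y(\cB)$. Any other move $a\to a+g$ that leaves $\cB$ has $|g|\ge W/2$ and
$$
\Delta_y(a+g)-\Delta_y(a)\ge\Delta_y(g)-2|a|\ge\Delta_x(g)-2u .
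$$
By reversibility, its flow is at most $K\nu(g)\min\{\mu_y(a),\mu_y(a+g)\}$. Theorem~\ref{thm:bottle} and \eqref{eq:ev2} now give
$$
\frac1{4T}\le Z_\cS(y)+Ke^{-b}.
$$
By \eqref{eq:fast}, $Z_\cS(y)\ge1/(8T)\ge e^{-b}$, so $y_J$ is open. The process never leaves a word that is not open. Hence every step was open, and $\sum_i|a_i|\ge Ju\ge cn$. This proves 1).

\emph{Step 4: statement 3).} We first show that
\begin{equation}\label{eq:cost}
\E\Delta_x(a_i)\le C\sqrt\sigma\,W .
\end{equation}
Put $v=x+a_i$. The variable $\Delta_x(a_i)$ takes at most $2W+1$ values. Given it and $v$, every candidate $a'$ for $a_i$ has $|a'|\le W$ and $|v+a'|=|x|$. Then $|a_i+a'|\le2W$ and $\Delta_x(a_i+a')=0$, so there are at most $Z_{2W}(x)$ candidates. By \eqref{eq:Z}, $H(a_i\mid v)\le Cb$.

Since $H(v)=H(x)+H(a_i\mid x)-H(a_i\mid v)$, inequality \eqref{eq:piece} gives
$$
\KL(\mathbb P_v\|\Ber(\tilde p)^n)=\log\frac{1-\tilde p}{\tilde p}\;\E\Delta_x(a_i)-H(a_i\mid x)+H(a_i\mid v)\le Cb .
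$$
Here we used that the logarithm is $\beta+O(\sigma)$ and that $\sigma W=b$.

The function $G(y)=\max_{a\in\cC,\,|a|\le W}(-\Delta_y(a))$ is convex and $2\sqrt W$-Lipschitz. It satisfies $0\le\beta G\le\log Z_W$, so $\E G(x)\le Cb$. By (F3) and (F1), $\E G(v)\le Cb+C\sqrt{Wb}\le C\sqrt\sigma W$. Since $G(v)\ge-\Delta_v(a_i)=\Delta_x(a_i)$, this proves \eqref{eq:cost}.

Finally, $(N_z-1)_+\le N_z-\bar a_z\le2(N_z-1)_+$ and $\sum_{z\in x}(N_z-1)_+\le V$. Therefore
$$
\sum_i\Delta_x(a_i)-\Delta_x(\bar a)=\sum_z(N_z-\bar a_z)(1-2x_z)\ge\sum_z(N_z-1)_+-4V .
$$
Take expectations and use \eqref{eq:cost}, $\E V\le C\sigma n$, and $-\beta\Delta_x(\bar a)\le\log Z(x)$. This proves 3).
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:copy}]
Obtain a bit $X'$ from $X$ in the way that $w_z$ is obtained from $x_z$.

\emph{Statement 1).} We first bound $\Psi(d\mid w)$. Let $\imath$ and $\imath'$ be the information densities of $(X,D)$ and $(X',D)$. Then $I(d;x)$ equals $\sum_z\E\,\imath(x_z,d_z)$ plus the divergence in Lemma~\ref{lem:pair}.1. Likewise, $I(d;w)$ equals $\sum_z\E\,\imath'(w_z,d_z)$ plus a divergence that is no larger, by data processing.

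Given $(x_z,d_z)$, the mean of $\imath(x_z,d_z)-\imath'(w_z,d_z)$ is $O(s)$. Lemma~\ref{lem:pair}.2 and $s\sqrt\sigma=\sigma$ therefore give
$$
H(d\mid w)\ge I(d;x)-I(d;w)\ge n\big(I(D;X)-I(D;X')\big)-C\sigma n .
$$
Since $h'(\pi_1)=O(\sigma)$ and $h'(\pi_0)=2\beta+O(\sigma)$,
\begin{align*}
I(D;X)-I(D;X')&=h(\tilde p)-h(p)+\E\big[h(\pi_D+s(p'-\pi_D))-h(\pi_D)\big]\\
&=2\beta s(1-\omega)(p-\pi_0)+O(\sigma)=\beta s\omega(1-2p)+O(\sigma).
\end{align*}
On the other hand,
$$
\E\Delta_w(d)=(1-s)\E\Delta_x(d)+s(1-2p')\E|d|\le s\omega(1-2p)n+C\sigma n .
$$
The terms of order $s$ cancel, and $\Psi(d\mid w)\ge-C\sigma n$.

Next we pass to $\bar a=a_1+\dots+a_J$. We have $H(d\mid w)\le H(\bar a\mid w)+H(d+\bar a\mid w)$ and $\Delta_w(\bar a)+\Delta_w(d+\bar a)\le\Delta_w(d)+2|U\setminus d|$. By \eqref{eq:var}, \eqref{eq:Z}, and Lemma~\ref{lem:split}.2,
$$
\Psi(\bar a\mid w)\ge\Psi(d\mid w)-\Psi(d+\bar a\mid w)-2\beta\,\E|U\setminus d|\ge-C\sigma n,\qquad \Psi(\bar a\mid x)\le C\sigma n .
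$$
The pieces are independent of $w$ given $x$. Hence
\begin{align*}
\sum_iH(a_i\mid w)&\ge H(a_1,\dots,a_J\mid x)+I(a_1,\dots,a_J;x\mid w)\\
&\ge H(a_1,\dots,a_J\mid x)+H(\bar a\mid w)-H(\bar a\mid x)\\
&\ge\beta\sum_i\E\Delta_x(a_i)+\beta\,\E[\Delta_w(\bar a)-\Delta_x(\bar a)]-C\sigma n,
\end{align*}
where the last line also uses Lemma~\ref{lem:split}.4. By Lemma~\ref{lem:split}.3, $\E[\Delta_w(\bar a)-\Delta_x(\bar a)]$ differs from $\sum_i\E[\Delta_w(a_i)-\Delta_x(a_i)]$ by at most $2s\,\E\sum_z(N_z-\bar a_z)\le C\sigma n$. This proves 1).

\emph{Statement 2).} Define
$$
\phi(j)=\Pr[X\ne X'\mid X'=j],\qquad \phi(j,l)=\Pr[X\ne X'\mid X'=j,D=l].
$$
Bayes' rule gives
$$
\phi(0,l)=s(1-p)\frac{\pi_l}{1-\pi_l}+O(s^2),\qquad \phi(1,l)=sp\frac{1-\pi_l}{\pi_l}+O(s^2).
$$
Thus all these probabilities are $O(s)$, and $|\phi(j,1)-\phi(j,0)|\ge cs$. Moreover, $\phi(j)$ is the average of $\phi(j,1)$ and $\phi(j,0)$ with weight $\Pr[D=1\mid X'=j]=q_j+O(s)$ on the former.

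We describe the law of $x+w$ in two ways. Given $(w,\Theta)$, its expected divergence from $\bigotimes_z\Ber(\phi(w_z))$ is $I(\Theta;x\mid w)\le\tau n$. Given $(w,d,\Theta)$, its expected divergence from $\bigotimes_z\Ber(\phi(w_z,d_z))$ is at most $I(\Theta;x\mid w,d)+C\sigma n\le C\tau n$, by Lemma~\ref{lem:pair}.1 and the chain rule.

If $\KL(\Ber(r)\|\Ber(\phi))=\kappa$, then $\kappa\ge(r-\phi)^2/(2\max\{r,\phi\})$, so $|r-\phi|\le\sqrt{2\phi\kappa}+2\kappa$. Apply this, (F2), and the Cauchy--Schwarz inequality to both descriptions. Comparing each with $\Pr[x_z\ne w_z\mid w,\Theta]$ gives
$$
\sum_z\E\Big|\E[\phi(w_z,d_z)\mid w,\Theta]-\phi(w_z)\Big|\le C\sqrt{s\tau}\,n .
$$
Dividing by $|\phi(j,1)-\phi(j,0)|\ge cs$, we obtain
$$
\sum_z\E\big|\Pr[z\in d\mid w,\Theta]-q_{w_z}\big|\le C\big(\sqrt{\tau/s}+s\big)n .
$$
For nonnegative $r_i$ and $q$, we have $\sum_i(r_i-q)_+\le(\sum_ir_i-q)_+$. The sum in 2) is therefore at most the last display plus
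$$
\E\sum_z(N_z-d_z)_+\le\E\sum_z(N_z-1)_++\E|U\setminus d|\le Csn .
$$
Since $s\le\sqrt{\tau/s}$, statement 2) follows.
\end{IEEEproof}

The coupling in the next proof is a discrete localization scheme in the spirit of \cite{Eldan,CE}. The walk gradually reveals information about $a$, while its marginal law is prescribed.

\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:steer}]
Let $w^j$ be the word after $j$ steps. Let $m_z^j$ be the probability that $z\in a$ given $(w,\Gamma)$ and these steps. Put $\ell_z=\theta^{-2}$ if $w^j_z=0$ and $\ell_z=\theta^2$ otherwise, and put $M_z=1-m_z^j+m_z^j\ell_z$. Given $a$, let the next step flip $z$ with probability
$$
\frac tS\,\rho_z\,\frac{\ell_z^{a_z}}{M_z},
$$
and flip nothing with the remaining probability. Averaging over the current posterior of $a$ gives $t\rho_z/S$, which proves 1).

A flip at $z$ multiplies the posterior by $\ell_z^{a_z}/M_z$. The divergence of the new posterior from the old one is
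$$
\frac{m_z^j\ell_z}{M_z}\log\ell_z-\log M_z\le Cm_z^j .
$$
If nothing is flipped, the divergence is $O_n(S^{-2})$, with a constant that may depend on $n$. The total of these terms vanishes as $S\to\infty$. Since $\sum_zm_z^j\le W$, statement 2) follows.

A flip at $z$ also changes $\beta\Delta_{w^j}(a)$ by $-a_z\log\ell_z$. Hence $\Psi_j=H(a\mid\Gamma,w^0,\dots,w^j)-\beta\,\E\Delta_{w^j}(a)$ satisfies
\begin{equation}\label{eq:drift}
\Psi_{j+1}-\Psi_j=\frac tS\,\E\sum_z\rho_z\log M_z-O_n(S^{-2}).
\end{equation}

Write $m=m_z^j$. The function $p\log(1-m+m\theta^{-2})-\beta m$ is Lipschitz and strongly concave on $[0,1]$, and it vanishes at $0$ and $p$. Also $\log(1-m+m\theta^{-2})\ge2\beta m$. If $w^j_z=0$, it follows that
$$
\rho_z\log M_z\ge\beta m+cm(p-m)+c\gamma m\one\{z\in R\}-C(m-q_0)_+ .
$$
Similarly, $(1-p)\log(1-m+m\theta^2)+\beta m$ is Lipschitz and concave, and it vanishes at $0$ and $1-p$. If $w^j_z=1$, it follows that
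$$
\rho_z\log M_z\ge-\beta m-C(m-q_1)_+ .
$$
All terms here are $O(m)$. Choosing between the two bounds according to $w_z$ instead of $w^j_z$ therefore costs at most $C\,\E|a\cap(w^j+w)|\le CtW$ in expectation. Thus
\begin{multline*}
\E\sum_z\rho_z\log M_z\ge\beta\,\E\Delta_w(a)+c\gamma\,\E|a\cap R|+c\,\E\sum_{z\notin w}m_z^j(p-m_z^j)\\
-C\,\E\sum_z(m_z^j-q_{w_z})_+-CtW .
\end{multline*}

The right side is concave in the martingale $m_z^j$, so we may replace $m_z^j$ by its final value $m_z$. By \eqref{eq:var} and \eqref{eq:Z}, $\beta\,\E\Delta_w(a)\ge-Cb$. Also
$$
m(p-m)\ge\tfrac p2m\one\{m\le p/2\}-(m-p)_+ .
$$
Now sum \eqref{eq:drift} over $j$, and use $\Psi_0=\Psi(a\mid w,\Gamma)$ and $\Psi_S\le\E\log Z_W(w^*)$. This proves 3).
\end{IEEEproof}

It remains to apply Lemma~\ref{lem:steer} twice. The first application locates each piece inside a small region. The second raises the noise in that region.

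\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:fast}. Since $\beta\,\E\Delta_w(a_i)\ge-Cb$, Lemma~\ref{lem:split}.1 gives a constant $c_1>0$ with
\begin{equation}\label{eq:mass}
\sum_i\E|a_i\setminus w|=\tfrac12\sum_i\E\big[|a_i|+\Delta_w(a_i)\big]\ge3c_1n .
\end{equation}

In each application of Lemma~\ref{lem:steer}, we use the same $S$ for all pieces and independent fresh randomness for different pieces. Given $w$, the information that all the trajectories carry about $(x,d)$ is then at most the sum of the bounds in Lemma~\ref{lem:steer}.2. By Jensen's inequality, conditioning on all trajectories can only increase the expected positive parts in Lemma~\ref{lem:steer}.3. Their sum over $i$ is therefore controlled by Lemma~\ref{lem:copy}.2.

\emph{Step 1: the regions.} Apply Lemma~\ref{lem:steer} to each $a_i$ with no side information, $\gamma=0$, $R=\emptyset$, and $t=A_1\sigma$. Call the trajectory $\Gamma_i$, and put $m_{iz}=\Pr[z\in a_i\mid w,\Gamma_i]$. Each endpoint has law $\Ber(p)^n$, so \eqref{eq:Z} applies to it. Sum Lemma~\ref{lem:steer}.3 over $i$, use Lemma~\ref{lem:copy} with $\tau=CA_1\sigma$, and divide by $t$. This gives
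$$
\E\sum_i\sum_{z\notin w}m_{iz}\one\{m_{iz}\le p/2\}\le\big(C/A_1+o(1)\big)n .
$$
Fix $A_1$ so that the right side is at most $c_1n$. Define
$$
R_i=\big\{z\notin w:\ m_{iz}>p/2\ \text{ and }\ \E[N_z\mid w]\le2\big\}.
$$
The coordinates with $\E[N_z\mid w]>2$ contribute at most $2\,\E\sum_z(N_z-1)_+=o(n)$ to \eqref{eq:mass}. Together with Markov's inequality, this gives
\begin{equation}\label{eq:regions}
\sum_i\E|a_i\cap R_i|\ge c_1n,\qquad |R_i|\le\frac{2W}p,\qquad \sum_i\Pr[z\in R_i\mid w]\le\frac4p\quad\text{for all }z .
\end{equation}
Lemmas~\ref{lem:copy}.1 and~\ref{lem:steer}.2 also give
\begin{equation}\label{eq:start}
\sum_i\Psi(a_i\mid w,\Gamma_i)\ge-C\sigma n .
\end{equation}

\emph{Step 2: raising the noise.} Apply Lemma~\ref{lem:steer} to $(a_i,\Gamma_i,R_i)$ with
$$
t=\sigma^{5/6},\qquad \gamma=A_2\sigma^{1/6},
$$
and let $w_i^*$ be the endpoint. The trajectories of both steps together satisfy the hypothesis of Lemma~\ref{lem:copy}.2 with $\tau=Ct$. We have $t\gamma=A_2\sigma$, $t\sqrt{t/s}=\sigma$, and $t^2\le\sigma$. Summing over $i$ and using \eqref{eq:regions} and \eqref{eq:start}, we obtain
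\begin{equation}\label{eq:lower}
\sum_i\E\log Z_W(w_i^*)\ge(cA_2-C)\,\sigma n .
\end{equation}

\emph{Step 3: the bound from reliability.} Let $\mathbb P_i$ be the joint law of $w$, $\Gamma_i$, and the walk of Step 2. Let $\mathbb Q_i$ be the corresponding law when that walk has $\gamma=0$. In both cases write $w^*$ for the endpoint. Given $(w,\Gamma_i)$, the coordinates outside $R_i$ evolve in the same way under the two laws. By \eqref{eq:jensen} and \eqref{eq:Z},
\begin{equation}\label{eq:outside}
\E_{\mathbb P_i}\log Z_W(w^*\setminus R_i)\le\E_{\mathbb Q_i}\log Z_W(w^*)\le Cb .
\end{equation}

Put $G_i=\log Z_W(w^*)-\log Z_W(w^*\setminus R_i)$, which lies in $[0,2\beta W]$. If $G_i>1$, then $Z(w^*)>2$. Hence $\mathbb Q_i(G_i>1)\le4P_e$ by Lemma~\ref{lem:stable}.

Under $\mathbb Q_i$, the word $w^*$ is independent of $R_i$ given $w$, and the law of $(w,w^*)$ does not depend on $i$. By \eqref{eq:jensen} and the last bound in \eqref{eq:regions}, $\sum_i\E_{\mathbb Q_i}G_i\le8\beta W/p$. Therefore
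\begin{equation}\label{eq:rare}
\frac1J\sum_i\mathbb Q_i(G_i>1)\le\min\{4P_e,\ CW^2/n\}\le Ce^{-2\Lambda/5}.
\end{equation}
The last inequality is immediate if $\Lambda=\log(1/P_e)$. If $\Lambda=\log n$, it follows from $W\le Cn^{7/24}\log n$, which is a consequence of \eqref{eq:converse}.

Given the past, the likelihood ratio of one step has mean $1$ under $\mathbb Q_i$ and is at most $2$. Since $|R_i|\le2W/p$, its variance is at most $C\gamma^2tW/S+O_n(S^{-2})$. Its fourth moment is thus at most $1+C\gamma^2tW/S+O_n(S^{-2})$. For large $S$,
$$
\Big\|\frac{d\mathbb P_i}{d\mathbb Q_i}\Big\|_{L^4(\mathbb Q_i)}\le2e^{C\gamma^2tW}\le2e^{CA_2^2\lambda\Lambda}\le2e^{\Lambda/20},
$$
provided that $\lambda$ is small enough in terms of $A_2$. H\"older's inequality, \eqref{eq:rare}, and \eqref{eq:converse} now give
$$
\frac1J\sum_i\mathbb P_i(G_i>1)\le Ce^{\Lambda/20-3\Lambda/10}\le Cn^{-1/4}\le C\sigma .
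$$
Thus $\sum_i\E_{\mathbb P_i}G_i\le J(1+C\sigma W)\le C\sigma n$. Together with \eqref{eq:outside}, this gives
\begin{equation}\label{eq:upper}
\sum_i\E\log Z_W(w_i^*)\le C\sigma n .
\end{equation}

The constants in \eqref{eq:lower} and \eqref{eq:upper} do not depend on $A_2$ or $\lambda$. Choose $A_2$ so large that the two bounds conflict, and then choose $\lambda$ as above. It follows that \eqref{eq:fast} is false, that is, $KT>e^b/8$. Since $b\ge c\varepsilon^{-1/12}\Lambda$ and $\Lambda\ge\frac12\log(n/P_e)$, the theorem follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{IEEEproof}
Take $\ell=\lceil C'\varepsilon^{-2}\log(n/\zeta)\rceil$ for a large constant $C'$. By the random coding bound for linear codes \cite[Section~6.2]{Gallager}, some linear code of length $\ell$ has rate at least $\Capa-\varepsilon/2$ and error probability at most $e^{-c\varepsilon^2\ell}\le\zeta/n$. Form the direct sum of $\lfloor n/\ell\rfloor$ copies, pad it with zero coordinates, and use a block-diagonal generator matrix. Then $P_e\le\zeta$. The rate is at least $\Capa-\varepsilon$ because $\ell\le\varepsilon n/2$.

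For every $y$, the posterior is a product over blocks, and the Gibbs decoder is the corresponding product chain. Within a block, any two posterior probabilities differ by a factor of at most $e^{\beta\ell}$. Comparison with the lazy walk on the hypercube, followed by tensorization, gives a spectral gap of at least $e^{-C\ell}/k$ \cite[Chapters~12 and~13]{LP}. The chain is an average of orthogonal projections, so its eigenvalues are nonnegative. Since $\min_a\mu_y(a)\ge e^{-Cn}$, its mixing time is at most $Cn^2e^{C\ell}\le(n/\zeta)^{C\varepsilon^{-2}}$.
\end{IEEEproof}

\section{Conclusion}

For reliable binary linear codes near the capacity of the BSC, slow worst-case mixing cannot be removed by changing the code, the generator matrix, or the reversible moves, as long as the fan-out is polynomial. The best degree of the Gibbs mixing time lies between two powers of the inverse gap to capacity. Two questions remain: which power is correct, and whether a similar lower bound holds for most channel outputs.

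\end{document}
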